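\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\def\rr{\mathbb R}
\def\cc{\mathbb C}
\def\rd{\rr^d}
\def\nn{\mathbb N}
\def\xin{X^\mathrm{in}}
\def\norm#1{\| #1\|}
\def\klcls{\mathcal{KL}}
\def\klgen{\mathcal{KL}_{\rm gen}}
\def\nuopt{\nu_{\rm opt}}
\def\eps{\varepsilon}
\def\pol{\mathcal P}
\def\bigk{\mathbf K}
\def\Max{\operatorname*{Max}}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Universal Stopping Integers and Finite Opt-Lyapunov Functions for the Peak Analysis of Stable Analytic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

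\begin{abstract}
In this paper, we determine how late the peak of a stable polynomial system can occur. Consider the polynomial maps $T$ of $\rd$ of degree at most $\delta$ such that $\norm{T^k(x)}\leq\Gamma\beta^k\norm{x}$ on the unit ball, and the objectives $|\varphi|$ where $\varphi$ is a polynomial of degree at most $\delta$ vanishing at $0$. We prove that a single stopping integer serves for all these maps, all these objectives and all initial sets in the unit ball, however small the (nonzero) peak is. For fixed $d\geq 2$, $\delta\geq 3$ and $\Gamma\geq 1$, the least such integer is $(1+o(1))\ln(1-\beta)/\ln\beta$ as $\beta$ tends to $1$. The leading term depends neither on the dimension nor on the degree. The constant in our error term depends on both and is not explicit. The upper bound comes from a $\klcls$-type estimate, relative to the peak of each orbit, which holds in every compact analytic family. This estimate also applies to polynomial differential equations with bounded coefficients. For signed objectives, it gives a stopping integer that depends on the ratio of the positive peak to the absolute peak. Finally, we obtain a finite version of Adjé's converse Opt-Lyapunov theorem, for analytic systems on a thick compact invariant set on which the derivatives of the iterates grow subexponentially. There, an analytic objective decays geometrically if and only if an explicit finite sum of squares of its iterates is contracted by the dynamics. For polynomial data on a set with an Archimedean description, this contraction has a sum-of-squares certificate.
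\end{abstract}

\section{Introduction}

In this paper, we are concerned with the date at which a discrete-time dynamical system reaches its \emph{peak}, that is, the largest value that a given function takes on the reachable states. Stability tells us that the state eventually settles, but an observed quantity may keep growing long after the state has become small. For example, a few individuals of an invading species can multiply for many generations by feeding on a declining resident species. Anyone who simulates such a model must decide when the largest value has been seen. An integer after which the search can safely be ended is called a \emph{stopping integer}.

For linear difference equations, the size and the date of the peak are studied in~\cite{PSS}. The reduction of infinitely many time steps to finitely many is central to the theory of output admissible sets~\cite{GT} and to robust-to-dynamics optimization~\cite{AG}, where the equilibrium is assumed to lie in the interior of the constraints. For polynomial systems, convex relaxations provide upper bounds on the peak~\cite{FG,MHS,SK}. Exact resolution needs hypotheses, because it is undecidable whether a polynomial ever becomes positive along an orbit of a polynomial map~\cite{Moo}.

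The works closest to ours are those of Adjé~\cite{A1,A2,A3}. He derives a stopping integer from a pair $(h,\beta)$ such that $h(\beta^k)$ bounds the objective at time $k$. In~\cite{A1}, he shows that such pairs are equivalent to two other certificates, namely $\klgen$ upper bounds and Opt-Lyapunov functions. Two difficulties remain. First, for a given certificate, the stopping integer tends to infinity as the peak approaches the limit of the bound. This happens whenever the initial set lies close to orbits that the objective does not see. Second, the converse theorems of~\cite{A1} build their certificates from a supremum over the entire future of the orbit, which is the very quantity to be computed. Sum-of-squares converse theorems are known for the stability of an equilibrium~\cite{PP,ZZG}, and so are constructions from finitely many iterates~\cite{GGLW}. They concern the norm of the state, which has a single zero. For general outputs, there are converse theorems that provide smooth functions~\cite{KT}.

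In this paper, we show that analyticity removes both difficulties for large classes of stable systems. Our starting point is classical: the ideal generated by the iterates $\varphi\circ T^k$ of the objective is finitely generated (see e.g.,~\cite{NY}). The idea of turning finite generation into a bound on all the terms of a sequence by its first terms goes back to Bautin. It is known as \emph{Taylor domination}~\cite{FY,BY}, and its prototype for linear recurrences is Turán's lemma~\cite[Th. 3.5]{BY}. For a fixed decay rate, the existence of some uniform stopping integer is in the spirit of those works. They do not say how this integer depends on the rate, and~\cite{BY} stresses the difficulty of obtaining a uniform domination with no loss in the rate. To the best of our knowledge, the estimate and the asymptotic law proved here are new.

Formally, let $T$ and $\varphi$ range over a compact analytic family with $T(0)=0$ and $\varphi(0)=0$. Suppose that the orbit of $x\in\rd$ and the powers of $DT(0)$ are bounded by $\Gamma\beta^k$, where $1/2\leq\beta<1$. We prove that
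\[
|\varphi(T^k(x))|\leq \frac{\beta^k}{1-\beta}\,\exp\left(C(1+k|\ln\beta|)^{\frac{d}{d+1}}\right)\sup_{j\in\nn}|\varphi(T^j(x))|,
\]
where $C$ depends only on the family and on $\Gamma$. The proof applies the Cayley--Hamilton theorem to jets of growing order. This gives an approximate linear recurrence whose error is very small in absolute terms and belongs to the ideal of the iterates. A division theorem of Malgrange~\cite{Mal} then makes the error small \emph{relative to the peak of the orbit}. A planar cubic map shows that the factor $\beta^k/(1-\beta)$ cannot be improved.

In summary, the paper contains two main results.
\begin{itemize}
\item For polynomial systems with decay rate $\beta$ on the unit ball, and objectives $|\varphi|$ with $\varphi(0)=0$, the latest possible peak time is asymptotic to $\ln(1-\beta)/\ln\beta$. This holds for every fixed dimension $d\geq2$, degree bound $\delta\geq3$ and constant $\Gamma\geq1$ (Th.~\ref{th:law}).
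\item For analytic systems on thick compact invariant sets without exponential expansion, every geometrically decaying analytic objective yields an Opt-Lyapunov function made of finitely many of its iterates (Th.~\ref{th:converse}). The zero set of this function may be singular, and the system need not converge to an equilibrium.
\end{itemize}

The remainder of the paper goes as follows. Section~\ref{sec:statement} recalls the framework of~\cite{A1} and states our two problems. Section~\ref{sec:example} presents a running example, which supplies the lower bounds. In Section~\ref{sec:kl}, we prove the relative estimate and deduce the asymptotic law. Section~\ref{sec:lyap} is devoted to finite Opt-Lyapunov functions, and Section~\ref{sec:summary} gathers the results. Three auxiliary lemmas are proved in the Appendix.
\vspace{0.2cm}

\noindent{\bf Notations}: $\nn$ contains $0$ and $\nn^*=\nn\setminus\{0\}$. The symbol $\norm{\cdot}$ denotes the Euclidean or Hermitian norm, and the associated operator norm. Open balls are written $B(z,r)$ in real spaces and $B_\cc(z,r)$ in complex spaces. The unit ball is the closed one. For $\alpha\in\nn^d$ and $\zeta\in\cc^d$, we put $|\alpha|=\sum_i\alpha_i$ and $\zeta^\alpha=\prod_i\zeta_i^{\alpha_i}$. Analytic means real analytic, and smooth means real-valued and $C^\infty$.

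\section{Problem Statement And Motivation}
\label{sec:statement}

\subsection{The discrete-time peak computation problem}

The data are a nonempty set $\xin\subseteq\rd$, a map $T:\rd\to\rd$ and an objective $\varphi:\rd\to\rr$. The associated problem is
\begin{equation}
\label{eq:dpcp}
\tag{DPCP}
\Max_{x,k}\ \varphi(T^k(x))\quad\text{ s. t. }\quad x\in\xin,\ k\in\nn.
\end{equation}
We put $\nu_k:=\sup_{x\in\xin}\varphi(T^k(x))$, which we suppose to be finite, and $\nuopt:=\sup_k\nu_k$. As in~\cite{A1}, an integer $K$ is a \emph{stopping integer} for $(\xin,T,\varphi)$ if
\[
\sup_{k>K}\nu_k<\max_{k\leq K}\nu_k.
\]
Problem~\eqref{eq:dpcp} then reduces to $K+1$ static problems. We mainly work with objectives of the form $|\varphi|$ with $\varphi(0)=0$. They measure the deviation of an output from its equilibrium value, and they include the positive semidefinite quadratic forms.

\subsection{The \protect$\klgen$ and Opt-Lyapunov approaches}

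Let $h$ be strictly increasing and continuous on $[0,1]$ and let $\beta\in(0,1)$ be such that $\nu_k\leq h(\beta^k)$ for all $k$. The pair $(h,\beta)$ is called \emph{useful} if $\nu_j>h(0)$ for some $j$. In this case, the integer part of
\begin{equation}
\label{eq:formula}
\frac{\ln h^{-1}(\nu_j)}{\ln\beta}
\end{equation}
is a stopping integer~\cite{A2}.

Two sources of useful pairs are introduced in~\cite{A1}. A \emph{$\klgen$ upper bound} is an inequality $\varphi(T^k(x))\leq g(\theta(x),k)$ on $\xin\times\nn$, where $g$ increases in its first variable and decreases in its second, and $\theta$ is bounded from above on $\xin$. An \emph{Opt-Lyapunov function} is a function $V:\rd\to[0,+\infty]$ such that
\[
\sup_{\xin}V\in(0,1]\quad\text{ and }\quad V\circ T\leq\lambda V\ \text{ for some }\lambda\in(0,1).
\]
It is tied to the objective by a \emph{certificate of compatibility}. We only need a special case of this notion: an increasing homeomorphism $\alpha$ of $\rr$ such that $\alpha\circ\varphi\leq V$, and $\alpha(\nu_j)>0$ for some $j$ with $\nu_j>\limsup_k\nu_k$.

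\subsection{Problem statement}

Formula~\eqref{eq:formula} involves the unknown gap between $\nu_j$ and $h(0)$. We ask whether the stability certificate alone can bound the date of the peak.

\begin{defi}[Universal stopping integer]
Let $d,\delta\in\nn^*$, $\Gamma\geq1$ and $\beta\in(0,1)$. We denote by $\pol(d,\delta,\Gamma,\beta)$ the set of couples $(T,\varphi)$ of polynomial maps $T:\rd\to\rd$ and $\varphi:\rd\to\rr$ of degree at most $\delta$ such that $\varphi(0)=0$ and
\begin{equation}
\label{eq:klcert}
\norm{T^k(x)}\leq\Gamma\beta^k\norm{x}\quad\text{ for all }k\in\nn\text{ and }\norm{x}\leq1.
\end{equation}
We denote by $\bigk(d,\delta,\Gamma,\beta)$ the least integer that is a stopping integer for $(\xin,T,|\varphi|)$ whenever $(T,\varphi)\in\pol(d,\delta,\Gamma,\beta)$, $\xin$ is included in the unit ball and the optimal value is not zero. It is $+\infty$ if there is no such integer.
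\end{defi}

The class grows with $\beta$, so we will suppose that $\beta\geq1/2$.

\begin{problem}
\label{pb:time}
Decide whether $\bigk(d,\delta,\Gamma,\beta)$ is finite, and find its growth as $\beta$ tends to $1$.
\end{problem}

The converse theorem of~\cite{A1} follows Yoshizawa~\cite{Yos} and defines $V$ as a supremum over all times. This motivates our second problem.

\begin{problem}
\label{pb:lyap}
Construct an Opt-Lyapunov function from finitely many iterates of $T$, with no pair $(h,\beta)$ given in advance.
\end{problem}

\section{A running example from an invasion model}
\label{sec:example}

\subsection{Peak computation problem description}

For $\beta\in[1/2,1)$, we consider the map and the objective
\begin{equation}
\label{eq:running}
T_\beta(x,y)=\beta\left((1-y^2)x-y^2,\ (1-y^2+x)y\right),\qquad \varphi(x,y)=y.
\end{equation}
This is a toy model in which a declining resident $x$ raises the growth rate of an invader $y$. We write $(x_k,y_k)=T_\beta^k(x_0,y_0)$. As $T_\beta(x,y)/\beta$ is the sum of the orthogonal vectors $(1-y^2)(x,y)$ and $y(-y,x)$, we have
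\[
\norm{T_\beta(x,y)}^2=\beta^2(1-y^2+y^4)(x^2+y^2).
\]
Hence $(T_\beta,\varphi)\in\pol(2,3,1,\beta)$.

\subsection{A preliminary analysis}

Let $k^*$ be the greatest integer such that $\beta^{k^*}>1-\beta$. Thus $k^*\geq\ln(1-\beta)/\ln\beta-1$. For instance, $k^*=458$ when $\beta=0.99$.

\begin{proposition}
\label{prop:lower}
Let $(x_0,y_0)$ tend to $(1,0)$ within the unit ball, with $y_0>0$. Then:
\begin{enumerate}
\item eventually $0<y_0<y_1<\dots<y_{k^*}$;
\item for every $k\geq k^*$, $\displaystyle\liminf\frac{y_k}{\sup_j|y_j|}\geq\frac{\beta^{k+1}}{1-\beta}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\Pi_k=\prod_{j=1}^k(\beta+\beta^j)$. This sequence strictly increases up to the index $k^*$ and does not increase afterwards. For each $j$, $(x_j,y_j)$ tends to $(\beta^j,0)$. So $y_k/y_0$ tends to $\Pi_k$, which proves the first statement.

On the unit ball, $|y_{j+1}|\leq\beta(1+|x_j|)|y_j|$ and $|x_j|\leq\beta^j$. Hence $\sup_j|y_j|\leq\Pi_{k^*}y_0$. For $k\geq k^*$, the limit inferior is thus at least $\Pi_k/\Pi_{k^*}\geq\beta^{k-k^*}$. We conclude because $\beta^{k^*+1}\leq1-\beta$.
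\end{proof}

Certificate~\eqref{eq:klcert} provides here the function $h(s)=s$. Since the peak is at most $\Pi_{k^*}y_0$, Formula~\eqref{eq:formula} tends to $+\infty$ as $y_0$ tends to $0$. We will see that the true date of the peak remains bounded, and that this example is asymptotically the worst one in every dimension and degree.

\section{Universal \protect$\klcls$ Theory for Analytic Systems}
\label{sec:kl}

\subsection{An upper bound relative to the peak}

\begin{defi}[Compact analytic families]
A compact analytic family consists of a compact set $P\subset\rr^{d'}$ and of maps $T_p:\rd\to\rd$ and $\varphi_p:\rd\to\rr$, defined for $p$ in a neighborhood of $P$, such that
\begin{itemize}
\item $T_p(0)=0$ and $\varphi_p(0)=0$ for all these $p$;
\item $(p,x)\mapsto(T_p(x),\varphi_p(x))$ is analytic on a neighborhood of $P\times\{0\}$.
\end{itemize}
We write $A_p:=DT_p(0)$. A couple $(p,x)\in P\times\rd$ is $(\Gamma,\beta)$-admissible if
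\[
\norm{T_p^k(x)}\leq\Gamma\beta^k\quad\text{ and }\quad\norm{A_p^k}\leq\Gamma\beta^k\quad\text{ for all }k\in\nn.
\]
\end{defi}

For an admissible couple with $\beta<1$, the sequence $\varphi_p(T_p^k(x))$ tends to $0$. Its absolute peak
\[
\theta_p(x):=\sup_{k\in\nn}|\varphi_p(T_p^k(x))|
\]
is therefore finite.

\begin{theorem}[Relative $\klcls$ estimate]
\label{th:envelope}
For every compact analytic family and every $\Gamma\geq1$, there exists $C>0$ with the following property. For all $\beta\in[1/2,1)$, all $(\Gamma,\beta)$-admissible couples $(p,x)$ and all $k\in\nn$,
\begin{equation}
\label{eq:envelope}
|\varphi_p(T_p^k(x))|\leq\frac{\beta^k}{1-\beta}\,\exp\left(C(1+k|\ln\beta|)^{\frac{d}{d+1}}\right)\theta_p(x).
\end{equation}
\end{theorem}

No observability, invertibility or nonresonance condition is required. The proof uses two lemmas, both proved in the Appendix. The first one is a direct consequence of Malgrange's theorem. It converts an absolute bound into a relative bound, at a cost that is polynomial in the inverse of the radius.

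\begin{lemma}[Division]
\label{lem:division}
Let $f_0,\dots,f_{N-1}$ be analytic on an open set $\Omega\subseteq\rr^D$ and let $Z\subset\Omega$ be compact. There exist $m\in\nn$, $C_0>0$ and $r_0\in(0,1]$, with $B(z,r_0)\subseteq\Omega$ for all $z\in Z$, such that the following holds. Let $z\in Z$, $r\in(0,r_0]$ and $S>0$. Let $F$ be holomorphic on $B_\cc(z,r)$ with $|F|\leq S$. Suppose that, on $B(z,r)$, $F$ is a combination of the $f_j$ with smooth coefficients. Then there are smooth functions $g_j$ such that
\[
F=\sum_{j<N}g_jf_j\ \text{ near }z\text{ in }\rr^D\quad\text{ and }\quad\sum_{j<N}|g_j(z)|\leq C_0r^{-m}S.
\]
In particular, $|F(z)|\leq C_0r^{-m}S\max_{j<N}|f_j(z)|$.
\end{lemma}

The second one is a variant of Turán's lemma. Its constant does not depend on the number of roots.

\begin{lemma}[Remainders]
\label{lem:remainder}
Let $\kappa\in(0,1/2]$, let $\zeta\in\cc^d$ satisfy $\max_i|\zeta_i|\leq\kappa$ and let $M\in\nn^*$. Let $n$ be the degree of $\chi(\xi)=\prod_{1\leq|\alpha|\leq M}(\xi-\zeta^\alpha)$. For every integer $s\geq n$, the remainder $\sum_{i<n}b_i\xi^i$ of the division of $\xi^s$ by $\chi$ satisfies
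\[
\sum_{i<n}|b_i|\leq c_d\,(s+1)^d\kappa^{s-n},
\]
where $c_d$ depends only on $d$.
\end{lemma}

\begin{proof}[Proof of Th.~\ref{th:envelope}]
We write $f_k(p,x)=\varphi_p(T_p^k(x))$ and $\eps=-\ln\beta$. Note that $1-\beta\leq\eps<1$.

\medskip\noindent{\itshape Step 1. Localization.}
Fix $p_0\in P$. The ring of analytic germs at $(p_0,0)$ is Noetherian. So there are $N\in\nn^*$ and analytic germs $a_j$ such that
\begin{equation}
\label{eq:noether}
f_N=\sum_{j<N}a_jf_j.
\end{equation}
Let $W=B_\cc(p_0,2\sigma)\times B_\cc(0,2\sigma)$ and let $\Omega$ be the set of its real points. We choose $\sigma>0$ so small that the family extends holomorphically to a neighborhood of $\overline W$, and that~\eqref{eq:noether} is an identity between analytic functions on $\Omega$. Finitely many such balls $B(p_0,\sigma)$ cover $P$. Hence it suffices to prove~\eqref{eq:envelope} for $p\in P\cap B(p_0,\sigma)$.

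The differential $DT_q(z)$ is Lipschitz in $(q,z)\in W$ and $T_q(0)=0$. So there is $H\geq1$, independent of $p$, such that
\[
|\varphi_q(z)|\leq H\quad\text{ and }\quad\norm{T_q(z)-A_pz}\leq H(\norm{q-p}+\norm{z})\norm{z}\quad\text{ for all }(q,z)\in W.
\]
Let $m,C_0,r_0$ be given by Lemma~\ref{lem:division} for $f_0,\dots,f_{N-1}$ and $Z=\overline{B(p_0,\sigma)}\times\overline{B(0,\sigma)}$. The constants $C_1,C_2,\dots$ below depend only on these data and on $\Gamma$.

\medskip\noindent{\itshape Step 2. An invariant complex domain.}
Let $(p,x)$ be admissible. The formula $|z|_*=\sup_k\beta^{-k}\norm{A_p^kz}$ defines a norm on $\cc^d$ with
\[
\norm{z}\leq|z|_*\leq\Gamma\norm{z}\quad\text{ and }\quad|A_pz|_*\leq\beta|z|_*.
\]
We put
\[
R=\eps\min\left\{\sigma,r_0,\frac1{8H\Gamma}\right\},\qquad\mathcal D=\{(q,z)\in\cc^{d'}\times\cc^d:\norm{q-p}<R,\ |z|_*<R\}\subseteq W.
\]
Since $\sqrt\beta-\beta=\beta(e^{\eps/2}-1)\geq\eps/4$, we have on $\mathcal D$
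\begin{equation}
\label{eq:contract}
|T_q(z)|_*\leq(\beta+2\Gamma HR)|z|_*\leq\sqrt\beta\,|z|_*.
\end{equation}
Thus $(q,z)\mapsto(q,T_q(z))$ maps $\mathcal D$ into itself, and every $f_k$ is holomorphic on $\mathcal D$ with $|f_k|\leq H$. We compose~\eqref{eq:noether} with the iterates of this map. By induction, on the real points of $\mathcal D$, every $f_k$ is a combination of $f_0,\dots,f_{N-1}$ with analytic coefficients. Finally, letting $z$ tend to $0$ in~\eqref{eq:contract} shows that the eigenvalues of $A_q$ have modulus at most $\sqrt\beta$ when $\norm{q-p}<R$. Those of $A_p$ have modulus at most $\beta$.

\medskip\noindent{\itshape Step 3. Choice of the scales.}
Fix $k$ and put $\Lambda=1+k\eps$. If $\beta^k\geq1-\beta$, then~\eqref{eq:envelope} is trivial. So we suppose that $\beta^k<1-\beta$, which implies
\begin{equation}
\label{eq:epslambda}
\eps^{-1}\leq\beta^{-k}\leq e^\Lambda.
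\end{equation}
We define
\[
\ell=\lceil2/\eps\rceil,\qquad M=m+\left\lceil\Lambda^{\frac1{d+1}}\right\rceil,\qquad n=\binom{M+d}{d}-1,\qquad t=(m+1)\Lambda^{\frac d{d+1}}.
\]
Then $2\leq\ell\eps\leq3$ and $n\leq(M+1)^d\leq(m+3)^d\Lambda^{d/(d+1)}$. Therefore, it suffices to prove that
\begin{equation}
\label{eq:goal}
|f_k(p,x)|\leq C_1\Lambda^d\,e^{t+3n}\,\eps^{-1}\beta^k\,\theta_p(x).
\end{equation}
Let $k_0\geq1$ be the least integer such that $\Gamma^2\beta^{k_0}\leq e^{-t}R/2$. As $\beta\geq1/2$, we have $\beta^{-k_0}\leq4\Gamma^2e^t/R$, and thus
\begin{equation}
\label{eq:delay}
\beta^{-(k_0+\ell+n\ell)}\leq C_2\,\eps^{-1}e^{t+3n}.
\end{equation}
If $k<k_0+n\ell$, then~\eqref{eq:goal} follows from~\eqref{eq:delay} and from $|f_k(p,x)|\leq\theta_p(x)$. Otherwise, we write
\[
k=k_1+s\ell\quad\text{ with }\quad k_0\leq k_1<k_0+\ell\ \text{ and }\ s\geq n.
\]
We have $s+1\leq\Lambda$. The point $y=T_p^{k_1}(x)$ satisfies
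\[
|y|_*\leq e^{-t}R/2,\qquad f_k(p,x)=f_{s\ell}(p,y),\qquad|f_j(p,y)|\leq\theta_p(x)\ \text{ for all }j\in\nn.
\]

\medskip\noindent{\itshape Step 4. An approximate recurrence.}
Let $E$ be the space of $M$-jets at $0\in\cc^d$ of holomorphic functions vanishing at $0$. Its dimension is $n$. For $\norm{q-p}<R$, let $U_q$ be the operator $g\mapsto g\circ T_q^\ell$ on $E$. It is block triangular with respect to the degree, and its diagonal blocks are the actions of $A_q^\ell$ on homogeneous polynomials. Hence its characteristic polynomial is
\[
\chi_q(\xi)=\prod_{1\leq|\alpha|\leq M}(\xi-\zeta^\alpha),
\]
where $\zeta$ lists the eigenvalues of $A_q^\ell$. Let $\sum_{i<n}b_i(q)\xi^i$ be the remainder of $\xi^s$ modulo $\chi_q$. The $b_i$ are integer polynomials in the entries of $U_q$ in the monomial basis. So they are holomorphic in $q$, and real for real $q$. We define on $\mathcal D$
\[
F(q,z)=f_{s\ell}(q,z)-\sum_{i<n}b_i(q)f_{i\ell}(q,z).
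\]
By the Cayley--Hamilton theorem, $U_q^s=\sum_ib_i(q)U_q^i$. Applying this identity to the jet of $\varphi_q$, we see that the $M$-jet of $F(q,\cdot)$ at $0$ is zero. Lemma~\ref{lem:remainder} with $\kappa=\beta^{\ell/2}\leq e^{-1}$ gives $|F|\leq C_3\Lambda^d$ on $\mathcal D$. The Schwarz lemma, on each complex line through $z=0$, now yields
\begin{equation}
\label{eq:schwarz}
|F(q,z)|\leq C_3\Lambda^d\left(\frac{|z|_*}{R}\right)^{M+1}\quad\text{ on }\mathcal D.
\end{equation}

\medskip\noindent{\itshape Step 5. The error is small relative to the peak.}
Let $r=e^{-t}R/(2\Gamma)\leq r_0$. The point $(p,y)$ belongs to $Z$. The ball $B_\cc((p,y),r)$ is included in $\mathcal D$, and $|z|_*\leq e^{-t}R$ on it. By Step 2, on the real points of this ball, $F$ is a combination of $f_0,\dots,f_{N-1}$ with analytic coefficients. Lemma~\ref{lem:division} and~\eqref{eq:schwarz} give
\[
|F(p,y)|\leq C_0r^{-m}C_3\Lambda^de^{-(M+1)t}\,\theta_p(x)\leq C_4\Lambda^d\,\eps^{-m}e^{-(M+1-m)t}\,\theta_p(x).
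\]
We have $(M+1-m)t\geq(m+1)\Lambda$. Using~\eqref{eq:epslambda}, we get
\begin{equation}
\label{eq:error}
|F(p,y)|\leq C_4\Lambda^de^{-\Lambda}\theta_p(x)\leq C_4\Lambda^d\beta^k\theta_p(x).
\end{equation}

\medskip\noindent{\itshape Step 6. Conclusion.}
At $q=p$, Lemma~\ref{lem:remainder} applies with $\kappa=\beta^\ell$. Together with~\eqref{eq:delay}, it gives
\[
\sum_{i<n}|b_i(p)|\leq c_d\Lambda^d\beta^{(s-n)\ell}=c_d\Lambda^d\beta^k\beta^{-(k_1+n\ell)}\leq c_dC_2\Lambda^de^{t+3n}\eps^{-1}\beta^k.
\]
Since $|f_k(p,x)|\leq|F(p,y)|+\theta_p(x)\sum_i|b_i(p)|$, this bound and~\eqref{eq:error} prove~\eqref{eq:goal}.
\end{proof}

\begin{example}[Sharpness on the running example]
By the second statement of Prop.~\ref{prop:lower}, the factor that multiplies $\theta_p(x)$ in~\eqref{eq:envelope} must be at least $\beta^k/(2(1-\beta))$ for planar cubic maps and all $k\geq k^*$. Only the subexponential term can thus be improved.
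\qed
\end{example}

\subsection{Universal stopping integers}

\begin{corollary}
\label{cor:stop}
For every compact analytic family and every $\Gamma\geq1$, there exists $C'>0$ with the following property. For $\beta\in[1/2,1)$ and $\tau\in(0,1]$, put
\[
L=\ln\frac{2}{\tau(1-\beta)}\quad\text{ and }\quad K(\beta,\tau)=\left\lfloor\frac{L+C'L^{\frac d{d+1}}}{|\ln\beta|}\right\rfloor.
\]
\begin{enumerate}
\item If $(p,x)$ is $(\Gamma,\beta)$-admissible, then $|\varphi_p(T_p^k(x))|\leq\frac\tau2\theta_p(x)$ for all $k>K(\beta,\tau)$. In particular,
\[
\theta_p(x)=\max_{k\leq K(\beta,1)}|\varphi_p(T_p^k(x))|.
\]
\item Suppose that $(p,x)$ is $(\Gamma,\beta)$-admissible for all $x\in\xin$, and that $\overline\theta=\sup_{\xin}\theta_p$ is finite and nonzero. Then $K(\beta,1)$ is a stopping integer for $(\xin,T_p,|\varphi_p|)$. Moreover, $K(\beta,\tau)$ is a stopping integer for the signed problem $(\xin,T_p,\varphi_p)$ as soon as one of its terms satisfies $\nu_j\geq\tau\overline\theta$.
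\end{enumerate}
\end{corollary}

\begin{proof}
Let $\gamma=d/(d+1)$ and $C'=\max\{4C,(2C)^{d+1}\}$. Note that $L>1$. If $k>K(\beta,\tau)$, then $k|\ln\beta|=L+w$ with $w\geq C'L^\gamma$. Hence
\[
C(1+L+w)^\gamma\leq2CL^\gamma+Cw^\gamma\leq w.
\]
The factor in~\eqref{eq:envelope} is thus at most $e^{-L}/(1-\beta)=\tau/2$, which proves the first statement. For the second one, the terms of index greater than $K(\beta,\tau)$ are at most $\tau\overline\theta/2$, whereas the supremum of all the terms is at least $\tau\overline\theta$. For the objective $|\varphi_p|$, this argument applies with $\tau=1$.
\end{proof}

We can now solve Problem~\ref{pb:time}.

\begin{theorem}[The latest peak time]
\label{th:law}
Let $d,\delta\in\nn^*$ and $\Gamma\geq1$. There exists $C''>0$ such that, for all $\beta\in[1/2,1)$,
\[
\bigk(d,\delta,\Gamma,\beta)\leq\frac{\ln(1-\beta)}{\ln\beta}+C''\,\frac{|\ln(1-\beta)|^{\frac d{d+1}}}{1-\beta}.
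\]
If $d\geq2$ and $\delta\geq3$, we also have $\bigk(d,\delta,\Gamma,\beta)\geq\ln(1-\beta)/\ln\beta-1$, and therefore
\[
\bigk(d,\delta,\Gamma,\beta)\sim\frac1{1-\beta}\ln\frac1{1-\beta}\quad\text{ as }\beta\to1.
\]
\end{theorem}

\begin{proof}
Let $(T,\varphi)\in\pol(d,\delta,\Gamma,\beta)$. The map $T$ vanishes at $0$ and is bounded by $\Gamma$ on the unit ball. So its coefficients are bounded in terms of $d,\delta$ and $\Gamma$. Multiplying $\varphi$ by a positive constant does not change the stopping integers, so we can suppose that its coefficients lie in $[-1,1]$. We take the coefficients of the nonconstant monomials as parameters. This defines a compact analytic family that does not depend on $\beta$.

Letting $x$ tend to $0$ in~\eqref{eq:klcert} gives $\norm{DT(0)^k}\leq\Gamma\beta^k$. Hence every point of the unit ball gives an admissible couple, and $\bigk(d,\delta,\Gamma,\beta)\leq K(\beta,1)$ by Corollary~\ref{cor:stop}. The upper bound follows because $|\ln(1-\beta)|\geq\ln2$ and $|\ln\beta|\geq1-\beta$.

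For the lower bound, we use~\eqref{eq:running}, completed by $d-2$ zero components. By the first statement of Prop.~\ref{prop:lower}, there is a singleton $\xin$ for which no integer smaller than $k^*$ is a stopping integer.
\end{proof}

To leading order, the unknown quantity $h^{-1}(\nu_j)$ in Formula~\eqref{eq:formula} can thus be replaced by $1-\beta$.

\begin{remark}
The logarithm is a nonlinear effect. If $T$ is linear and $\varphi$ has degree at most $\delta$, the function $F$ of Step 4 vanishes identically for $M=\delta$. Lemma~\ref{lem:remainder} then gives~\eqref{eq:envelope} with the factor $C(1+k|\ln\beta|)^d\beta^k$, and hence a stopping integer of order $1/(1-\beta)$.
\end{remark}

\begin{remark}
\label{rem:tarski}
Our proof does not give the value of $C''$. However, for $\Gamma=1$ and a rational $\beta$, the assertion
\[
|\varphi\circ T^{K+1}|\leq\tfrac12\max_{k\leq K}|\varphi\circ T^k|\ \text{ on the unit ball, for all }(T,\varphi)\in\pol(d,\delta,1,\beta)
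\]
is decidable by quantifier elimination. It is true for $K=K(\beta,1)$. As the unit ball is invariant, an induction shows that any $K$ for which it is true is a stopping integer for the whole class. Testing $K=0,1,\dots$ therefore computes a universal stopping integer that obeys the bounds of Th.~\ref{th:law}.
\end{remark}

\begin{example}[The role of the hypotheses]
Let $T(x)=x/2$ on $\rr$. For $\xin=\{1\}$ and the signed objective $\varphi(x)=\eta x-x^2$ with $\eta\in(0,1)$, we have $\nu_k>0$ if and only if $2^{-k}<\eta$. So the parameter $\tau$ cannot be removed from Corollary~\ref{cor:stop}.

Analyticity cannot be replaced by smoothness, even for a single objective. Take pairwise disjoint nondegenerate closed intervals $I_n\subset(1/2,1)$. Let $\varphi_n$ be a nonzero smooth function supported in $2^{-n}I_n$, with $C^n$ norm at most $2^{-n}$. Then $\varphi=\sum_n\varphi_n$ is smooth. For a suitable $x\in I_n$, the only nonzero term of $(\varphi(T^k(x)))_k$ has index $n$.
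\qed
\end{example}

\subsection{Two applications}

The first application reduces the infinite-horizon problem of~\cite{FG,SK} to a finite horizon, for exponentially stable polynomial vector fields and objectives $|\varphi|$.

\begin{corollary}[Continuous time]
Let $d,\delta\in\nn^*$ and $\Gamma\geq1$. There exists $C>0$ with the following property. Let $\eps\in(0,1/2]$. Let $G$ be a polynomial vector field on $\rd$, of degree at most $\delta$ and with coefficients in $[-1,1]$, whose flow satisfies $\norm{\Phi^t(x)}\leq\Gamma e^{-\eps t}\norm{x}$ for $t\geq0$ and $\norm x\leq1$. Let $\varphi$ be a polynomial of degree at most $\delta$ with $\varphi(0)=0$. Then, for $\norm x\leq1$, the supremum of $|\varphi(\Phi^t(x))|$ over $t\geq0$ is attained at a time
\[
t\leq\eps^{-1}\left(|\ln\eps|+C|\ln\eps|^{\frac d{d+1}}\right).
\]
The leading term is optimal when $d\geq2$ and $\delta\geq2$.
\end{corollary}

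\begin{proof}
We normalize $\varphi$ as before and take the parameter $p=(G,\varphi,s)$ with $s\in[0,1]$. We put $T_p=\Phi^1$ and $\varphi_p=\varphi\circ\Phi^s$, extended by $0$ where the flow is not defined. Solutions depend analytically on the time, the initial condition and the coefficients. So this is a compact analytic family. We apply Corollary~\ref{cor:stop} with $\beta=e^{-\eps}$, for which $1-\beta\geq\eps/2$. At every time $k+s$ with $k>K(\beta,1)$, the objective is at most half of its supremum. The bound follows.

For the optimality, consider $\dot x=-\eps x-y^2$, $\dot y=(x-\eps)y$ and $\varphi=y$. The norm of the state decays exactly as $e^{-\eps t}$. Let $t_0<\eps^{-1}|\ln\eps|$. If the initial condition is close to $(1,0)$ with $y>0$, then $x>\eps$ on $[0,t_0]$, and $y$ strictly increases there.
\end{proof}

The second application concerns signed objectives. Their peak may come arbitrarily late, but its value is determined in a stable way by a bounded number of initial terms.

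\begin{corollary}[Prediction of the signed peak]
Fix a compact analytic family and $\Gamma\geq1$. For $\beta\in[1/2,1)$, let $\mathcal S_\beta$ be the set of the sequences $(\varphi_p(T_p^k(x)))_{k\in\nn}$ where $(p,x)$ is $(\Gamma,\beta)$-admissible. There is an integer $K=(1+o(1))\ln(1-\beta)/\ln\beta$, as $\beta\to1$, such that
\[
\sup_{k>K}|v_k-v'_k|\leq\frac12\max_{k\leq K}|v_k-v'_k|\quad\text{ for all }v,v'\in\mathcal S_\beta.
\]
Thus $\sup_kv_k$ is a $1$-Lipschitz function of $(v_0,\dots,v_K)$ for the maximum norm. Moreover, all the sequences of $\mathcal S_\beta$ satisfy a common recurrence $v_{k+K+1}=\Psi(v_k,\dots,v_{k+K})$, where $\Psi$ is $\frac12$-Lipschitz.
\end{corollary}

\begin{proof}
We apply Corollary~\ref{cor:stop} in dimension $2d$, with the constant $\sqrt2\,\Gamma$, to the maps $(x,x')\mapsto(T_p(x),T_{p'}(x'))$ and the objectives $\varphi_p(x)-\varphi_{p'}(x')$. This gives the inequality, and the assertion on $\sup_kv_k$ follows. The inequality also shows that $\Psi:(v_0,\dots,v_K)\mapsto v_{K+1}$ is well defined and $\frac12$-Lipschitz on the initial segments of the sequences of $\mathcal S_\beta$. Finally, $\mathcal S_\beta$ is stable under the shift.
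\end{proof}

\subsection{Summary of the \protect$\klcls$ approach}

For every $\eta\in(0,1)$, Th.~\ref{th:envelope} provides a constant $C_\eta$ and a $\klgen$ upper bound of product form,
\[
|\varphi_p(T_p^k(x))|\leq\frac{C_\eta}{1-\beta}\,\beta^{(1-\eta)k}\,\theta_p(x).
\]
Its time factor is common to all the admissible couples of the family. By Corollary~\ref{cor:stop}, its state factor is a finite maximum. This approach needs the state to converge to an equilibrium. In the next section, only the objective is required to converge.

\section{Finite Lyapunov type Functions for Analytic Systems}
\label{sec:lyap}

\subsection{Definitions and Useful Facts}

We say that a compact set $X\subset\rd$ is \emph{thick} if there exists $c>0$ such that, for all $x\in X$ and $r\in(0,1]$, the set $X\cap B(x,r)$ contains a ball of radius $cr$. Finite unions of convex compact sets with nonempty interior are thick.

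\begin{assumption}
\label{as:main}
The maps $T$ and $\varphi$ are analytic on an open set $U\subseteq\rd$ with $T(U)\subseteq U$. The set $X\subset U$ is nonempty, compact and thick, $T(X)\subseteq X$, and
\begin{equation}
\label{eq:subexp}
\limsup_{k\to+\infty}\ \max_{x\in X}\norm{DT^k(x)}^{1/k}\leq1.
\end{equation}
\end{assumption}

Condition~\eqref{eq:subexp} forbids positive Lyapunov exponents but allows zero ones. It holds, for example, for every $1$-Lipschitz map. So it covers systems with persistent rotations or with a continuum of equilibria. In this section, we write $f_k=\varphi\circ T^k$ and we introduce the decay rate
\[
\beta_\varphi:=\limsup_{k\to+\infty}\ \max_{x\in X}|f_k(x)|^{1/k}.
\]
Thus $\beta_\varphi<1$ if and only if $(X,T,|\varphi|)$ admits a pair $(h,\beta)$ with $h$ linear. For $K\in\nn^*$ and $\lambda\in(0,1)$, our candidate is
\[
V_{K,\lambda}:=\sum_{k<K}(k+1)\lambda^{-2k}f_k^2.
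\]
It satisfies $\varphi^2\leq V_{K,\lambda}$ and, after a shift of the index,
\begin{equation}
\label{eq:telescope}
V_{K,\lambda}-\lambda^{-2}\,V_{K,\lambda}\circ T=\sum_{k<K}\lambda^{-2k}f_k^2-K\lambda^{-2K}f_K^2.
\end{equation}
We consider the three following properties, each required at every point of $X$:
\begin{align}
&|f_K|\leq\tfrac12\max_{k<K}|f_k|,\label{eq:induct}\\
&\sup_{k\in\nn}\lambda^{-k}|f_k|=\max_{k<K}\lambda^{-k}|f_k|,\label{eq:yoshi}\\
&V_{K,\lambda}\circ T\leq\lambda^2V_{K,\lambda}.\label{eq:decrease}
\end{align}
Property~\eqref{eq:yoshi} says that the supremum in the Yoshizawa construction is a finite maximum.

\begin{proposition}
\label{prop:direct}
Suppose that Assumption~\ref{as:main} holds.
\begin{enumerate}
\item Property~\eqref{eq:induct} implies that $|f_k|\leq2^{-\lfloor k/K\rfloor}\max_{j<K}|f_j|$ on $X$ for all $k$, and thus $\beta_\varphi<1$.
\item Each of~\eqref{eq:yoshi} and~\eqref{eq:decrease} implies that $\beta_\varphi\leq\lambda$.
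\item Suppose that~\eqref{eq:decrease} holds, that $\xin\subseteq X$ and that $\nu_j>0$ for some $j$. Let $\overline V=\sup_{\xin}V_{K,\lambda}$. The function equal to $V_{K,\lambda}/\overline V$ on $X$ and to $+\infty$ elsewhere is an Opt-Lyapunov function, and $s\mapsto s|s|/\overline V$ is a certificate of compatibility for it.
\end{enumerate}
\end{proposition}

\begin{proof}
For $k\geq K$, Property~\eqref{eq:induct} at $T^{k-K}(x)$ reads $|f_k(x)|\leq\frac12\max_{k-K\leq j<k}|f_j(x)|$. The first statement follows by induction. The right-hand side of~\eqref{eq:yoshi} is bounded on $X$, and~\eqref{eq:decrease} gives $f_k^2\leq V_{K,\lambda}\circ T^k\leq\lambda^{2k}V_{K,\lambda}$. This proves the second statement. Under the hypotheses of the third one, the last inequality shows that $\overline V>0$ and that $\nu_k$ tends to $0$. The conclusion is then immediate from the definitions.
\end{proof}

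\subsection{A Finite Converse Opt-Lyapunov Theorem}

Recall that the quadratic module generated by polynomials $q_1,\dots,q_l$ consists of the polynomials $\sigma_0+\sum_i\sigma_iq_i$, where the $\sigma_i$ are sums of squares. It is \emph{Archimedean} if it contains $R-\norm x^2$ for some real $R$. In this case, by Putinar's theorem~\cite{Put}, it contains every polynomial that is strictly positive on $\{q_1\geq0,\dots,q_l\geq0\}$.

\begin{theorem}[Finite Converse Opt-Lyapunov Theorem]
\label{th:converse}
Suppose that Assumption~\ref{as:main} holds and that $\beta_\varphi<\lambda<1$. Then~\eqref{eq:induct}, \eqref{eq:yoshi} and~\eqref{eq:decrease} hold on $X$ for all sufficiently large $K$.

Suppose, moreover, that $T$ and $\varphi$ are polynomial and that $X=\{q_1\geq0,\dots,q_l\geq0\}$, where the $q_i$ generate an Archimedean quadratic module. Then $\lambda^2V_{K,\lambda}-V_{K,\lambda}\circ T$ belongs to this module for all sufficiently large $K$.
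\end{theorem}

The last polynomial vanishes on every orbit along which $\varphi$ is zero, so Putinar's theorem does not apply to it directly. Note also that the iterates may no longer be holomorphic on a common complex neighborhood of $X$. The following lemma works on shrinking neighborhoods instead.

\begin{lemma}[From absolute to relative decay]
\label{lem:relative}
Suppose that Assumption~\ref{as:main} holds and let $\mu>\beta_\varphi$. There exist $N\in\nn^*$ and $C>0$ with the following property. For all $x\in X$ and $k\in\nn$, there are smooth functions $g_j$ such that $f_k=\sum_{j<N}g_jf_j$ near $x$ and $\sum_{j<N}|g_j(x)|\leq C\mu^k$.
\end{lemma}

\begin{proof}
Let $Y\subset U$ be a finite union of closed cubes whose interior $\Omega$ contains $X$. By Frisch's theorem~\cite{Fri}, the ring of germs of analytic functions along a compact semianalytic subset of $\rd$ is Noetherian. We apply it to $Y$. There is thus $N$ such that, on $\Omega$, every $f_k$ is a combination of $f_0,\dots,f_{N-1}$ with analytic coefficients. Let $m,C_0,r_0$ be given by Lemma~\ref{lem:division} for $Z=X$. We choose $\beta\in(\beta_\varphi,\mu)$, then $\eta>0$ such that $\beta e^{2m\eta}\leq\mu$, and then $M\in\nn$ such that $e^{-\eta M}\leq\beta$. There is $C_1$ such that $|f_k|\leq C_1\beta^k$ on $X$ for all $k$.

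By~\eqref{eq:subexp}, there is $n\in\nn^*$ with $\max_X\norm{DT^n}<e^{\eta n}$. Choose $\sigma\in(0,r_0]$ and $H>0$ such that $T^n$ and $f_0,\dots,f_{n-1}$ extend holomorphically to $\bigcup_{x\in X}B_\cc(x,\sigma)$, with $\norm{DT^n}\leq e^{\eta n}$ and $|f_j|\leq H$ there.

Fix $x\in X$ and $k=in+j$ with $0\leq j<n$. Put $R=\sigma e^{-\eta k}$. By the mean value inequality, applied $i$ times, the $i$-th iterate of $T^n$ is defined on $B_\cc(x,R)$ and maps it into $B_\cc(T^{in}(x),\sigma)$. So $f_k$ extends holomorphically to $B_\cc(x,R)$, with $|f_k|\leq H$.

Let $r=Re^{-\eta k}/2$ and let $Q$ be the Taylor polynomial of degree $M$ of $f_k$ at $x$. By the Cauchy estimates, on $B_\cc(x,r)$,
\[
|f_k-Q|\leq H\sum_{l>M}\left(\frac{e^{-\eta k}}2\right)^l\leq H\beta^k.
\]
As $X$ is thick, $X\cap B(x,r)$ contains a real ball $B(x',cr)$, on which $|Q|\leq(C_1+H)\beta^k$. On the polynomials of degree at most $M$, the supremum norms over $B(0,c)$ and over $B_\cc(0,2)$ are equivalent. Since $B_\cc(x,r)\subseteq B_\cc(x',2r)$, a rescaling gives
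\[
|f_k|\leq C_2\beta^k\quad\text{ on }B_\cc(x,r),
\]
where $C_2$ does not depend on $x$ or $k$. Finally, Lemma~\ref{lem:division} provides functions $g_j$ with
\[
\sum_{j<N}|g_j(x)|\leq C_0C_2\,r^{-m}\beta^k=C_0C_2(2/\sigma)^m\left(\beta e^{2m\eta}\right)^k\leq C\mu^k.\qedhere
\]
\end{proof}

For polynomial data, the local coefficients can be glued. The proof is given in the Appendix.

\begin{lemma}[Polynomial coefficients]
\label{lem:glue}
Let $X\subset\rd$ be compact. Let $f_0,\dots,f_{N-1}$ be real polynomials and let $G$ belong to the ideal that they generate. Suppose that, near every $x\in X$, we can write $G=\sum_jg_jf_j$ with smooth $g_j$ such that $\sum_j|g_j(x)|\leq1/2$. Then $G=\sum_jb_jf_j$ for polynomials $b_j$ such that $\sum_j|b_j|<1$ on $X$.
\end{lemma}

\begin{proof}[Proof of Th.~\ref{th:converse}]
Let $\mu\in(\beta_\varphi,\lambda)$ and let $N,C$ be given by Lemma~\ref{lem:relative}. We may increase $N$ by adding zero coefficients. In the polynomial case, Hilbert's basis theorem thus allows us to suppose that $f_0,\dots,f_{N-1}$ generate all the $f_k$ in the polynomial ring. Every sufficiently large $K$ satisfies
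\[
K\geq N\quad\text{ and }\quad C\sqrt K(\mu/\lambda)^K\leq\frac12.
\]
For such a $K$ and all $k\geq K$, Lemma~\ref{lem:relative} gives $\lambda^{-k}|f_k|\leq\frac12\max_{j<N}|f_j|$ on $X$. This proves~\eqref{eq:induct} and~\eqref{eq:yoshi}.

Put $G=\sqrt K\lambda^{-K}f_K$. By~\eqref{eq:telescope}, the function $V_{K,\lambda}-\lambda^{-2}V_{K,\lambda}\circ T$ is the sum of
\[
\Delta:=\sum_{j<N}f_j^2-G^2
\]
and of a combination of the $f_k^2$ with nonnegative constant coefficients. Lemma~\ref{lem:relative} gives $|G|\leq\frac12\max_{j<N}|f_j|$ on $X$. So $\Delta\geq0$ on $X$, and~\eqref{eq:decrease} holds.

In the polynomial case, Lemma~\ref{lem:relative} also shows that $G$ satisfies the hypothesis of Lemma~\ref{lem:glue}. With the polynomials $b_j$ of that lemma, Lagrange's identity gives
\[
\Delta=\Big(1-\sum_{j<N}b_j^2\Big)\sum_{j<N}f_j^2+\sum_{i<j<N}(b_if_j-b_jf_i)^2.
\]
The polynomial $1-\sum_jb_j^2$ is strictly positive on $X$, so it belongs to the quadratic module. This module is stable under sums and under products by sums of squares, which ends the proof.
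\end{proof}

For given $K$, $\lambda$ and degrees of the multipliers, membership in the module is a semidefinite feasibility problem. Under Assumption~\ref{as:main}, Th.~\ref{th:converse} thus solves Problem~\ref{pb:lyap} for geometrically decaying objectives. It also gives an exact method that needs no certificate as input.

\begin{corollary}
\label{cor:algo}
Suppose that Assumption~\ref{as:main} holds, that $T$ and $\varphi$ are polynomial, that $\xin\subseteq X$ are semialgebraic, and that all these data are defined over $\mathbb Q$. The procedure that tests~\eqref{eq:induct} for $K=1,2,\dots$ by quantifier elimination terminates if and only if $\beta_\varphi<1$. In this case, $\sup_k|f_k|$ is a semialgebraic function on $X$, and the optimal value for $(\xin,T,|\varphi|)$ is an algebraic number that can be computed exactly. The same is true of the optimal value for $(\xin,T,\varphi)$, provided that some $\nu_j$ is strictly positive.
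\end{corollary}

\begin{proof}
The termination criterion follows from Th.~\ref{th:converse} and Prop.~\ref{prop:direct}. Once $K$ is found, $\sup_k|f_k|=\max_{k<K}|f_k|$ on $X$. The supremum $\overline\theta$ of this function over $\xin$ is computed by quantifier elimination. For the signed problem, we compute $\nu_0,\nu_1,\dots$ until a strictly positive term appears. The bound $\nu_k\leq2^{-\lfloor k/K\rfloor}\overline\theta$ then gives a stopping integer.
\end{proof}

\begin{example}[The Leslie model of~\cite{A1}]
The numerical example of~\cite{A1} is a divergent population with two age classes. The ratio $r$ of juveniles to adults evolves by $T(r)=2+8/r$ and starts in $\xin=[1/5,8]$. We take $U=(0,+\infty)$, $X=[1/5,42]$ and $\varphi(r)=r-4$. Assumption~\ref{as:main} holds since $(T^2)'(r)=16/(r+4)^2\leq1$. We have $f_1=-2f_0/r$ and $f_2=2f_0/(r+4)$. For $K=2$ and $\lambda=1/2$, our candidate is
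\[
V(r)=(r-4)^2\left(1+\frac{32}{r^2}\right).
\]
By~\eqref{eq:telescope}, $V\circ T\leq V/4$ follows from $128/(r+4)^2\leq8/r\leq1+16/r^2$. As $\sup_{\xin}V=V(1/5)<108^2$, we get $\nu_k\leq108\cdot2^{-k}$, whereas $\nu_1=38$. Hence $1$ is a stopping integer, which is optimal. The Opt-Lyapunov function chosen by hand in~\cite{A1} gives $27$.
\qed
\end{example}

\begin{example}[Condition~\eqref{eq:subexp} cannot be dropped]
\label{ex:expand}
Let $T(x,y)=(x/2,\,4y(1-y))$, $X=[0,1]^2$ and $\varphi(x,y)=xy$. Then $\beta_\varphi\leq1/2$. However, $f_k(1,y)/y$ tends to $2^k$ as $y$ tends to $0$. So~\eqref{eq:induct}, \eqref{eq:yoshi} and~\eqref{eq:decrease} fail for all $K$ and all $\lambda\in(0,1)$.
\qed
\end{example}

\section{A Technical Summary}
\label{sec:summary}

Both of our main results rest on Lemma~\ref{lem:division}. A combination of the iterates $\varphi\circ T^k$ that is small on a complex ball is also small, at the center of the ball, in comparison with the first iterates.

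Near an exponentially stable equilibrium, we applied this principle to the error of a Cayley--Hamilton recurrence (Th.~\ref{th:envelope}). The recurrence becomes accurate once the state is somewhat smaller than $1-\beta$. This explains the value $\ln(1-\beta)/\ln\beta$ found in Th.~\ref{th:law}, and the running example shows that the wait is necessary. For more general attractors, we applied the principle to the iterates themselves. Th.~\ref{th:summary} collects Prop.~\ref{prop:direct} and Th.~\ref{th:converse}. It is a finite counterpart of the equivalence theorem of~\cite{A1}.

\begin{theorem}[Summary]
\label{th:summary}
Under Assumption~\ref{as:main}, the following statements are equivalent.
\begin{enumerate}
\item There exist $C>0$ and $\beta\in(0,1)$ such that $|\varphi\circ T^k|\leq C\beta^k$ on $X$ for all $k\in\nn$;
\item There exists $K\in\nn^*$ such that $|\varphi\circ T^K|\leq\frac12\max_{k<K}|\varphi\circ T^k|$ on $X$;
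\item There exist $K\in\nn^*$ and $\lambda\in(0,1)$ such that $\sup_k\lambda^{-k}|\varphi\circ T^k|=\max_{k<K}\lambda^{-k}|\varphi\circ T^k|$ on $X$;
\item There exist $K\in\nn^*$ and $\lambda\in(0,1)$ such that $V_{K,\lambda}\circ T\leq\lambda^2V_{K,\lambda}$ on $X$.
\end{enumerate}
\end{theorem}

Three questions are left open. First, we have no explicit bound on the constants in terms of $d$ and $\delta$, although Remark~\ref{rem:tarski} and Corollary~\ref{cor:algo} compute stopping integers without them. Second, we do not know whether the error term of Th.~\ref{th:law} can be reduced to $O(1/(1-\beta))$. Third, Example~\ref{ex:expand} only rules out the certificates considered here. We do not know whether geometric decay always has some semialgebraic Opt-Lyapunov certificate for polynomial systems that violate~\eqref{eq:subexp}.

\begin{thebibliography}{GGLW14}

\bibitem[Adj24]{A1}
A.~Adjé.
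\newblock Extensions of $\mathcal{KL}$ and Lyapunov functions for discrete-time dynamical system peak analysis.
\newblock arXiv:2410.04896, 2024.

\bibitem[Adj25a]{A2}
A.~Adjé.
\newblock On the maximization of real sequences.
\newblock arXiv:2506.18409, 2025.

\bibitem[Adj25b]{A3}
A.~Adjé.
\newblock $\mathcal{KL}$ and Lyapunov approaches for discrete-time peak computation problems.
\newblock arXiv:2509.24689, 2025.

\bibitem[AG18]{AG}
A.~A. Ahmadi and O.~Günlük.
\newblock Robust-to-dynamics optimization.
\newblock arXiv:1805.03682, 2018.

\bibitem[BY14]{BY}
D.~Batenkov and Y.~Yomdin.
\newblock Taylor domination, difference equations, and Bautin ideals.
\newblock arXiv:1411.7629, 2014.

\bibitem[FG20]{FG}
G.~Fantuzzi and D.~Goluskin.
\newblock Bounding extreme events in nonlinear dynamics using convex optimization.
\newblock {\em SIAM J. Appl. Dyn. Syst.}, 19, 2020.

\bibitem[Fri67]{Fri}
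J.~Frisch.
\newblock Points de platitude d'un morphisme d'espaces analytiques complexes.
\newblock {\em Invent. Math.}, 4, 1967.

\bibitem[FY97]{FY}
J.-P. Françoise and Y.~Yomdin.
\newblock Bernstein inequalities and applications to analytic geometry and differential equations.
\newblock {\em J. Funct. Anal.}, 146, 1997.

\bibitem[GGLW14]{GGLW}
R.~Geiselhart, R.~H. Gielen, M.~Lazar, and F.~R. Wirth.
\newblock An alternative converse Lyapunov theorem for discrete-time systems.
\newblock {\em Systems Control Lett.}, 70, 2014.

\bibitem[GT91]{GT}
E.~G. Gilbert and K.~T. Tan.
\newblock Linear systems with state and control constraints: the theory and application of maximal output admissible sets.
\newblock {\em IEEE Trans. Automat. Control}, 36, 1991.

\bibitem[KT05]{KT}
C.~M. Kellett and A.~R. Teel.
\newblock On the robustness of $\mathcal{KL}$-stability for difference inclusions: smooth discrete-time Lyapunov functions.
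\newblock {\em SIAM J. Control Optim.}, 44, 2005.

\bibitem[Mal66]{Mal}
B.~Malgrange.
\newblock {\em Ideals of Differentiable Functions}.
\newblock Oxford University Press, 1966.

\bibitem[MHS20]{MHS}
J.~Miller, D.~Henrion, and M.~Sznaier.
\newblock Peak estimation and recovery with occupation measures.
\newblock arXiv:2009.06120, 2020.

\bibitem[Moo26]{Moo}
M.~Moosbrugger.
\newblock Positivity is undecidable for polynomial maps.
\newblock arXiv:2612.22225, 2026.

\bibitem[NY99]{NY}
D.~Novikov and S.~Yakovenko.
\newblock Trajectories of polynomial vector fields and ascending chains of polynomial ideals.
\newblock {\em Ann. Inst. Fourier}, 49, 1999.

\bibitem[PP12]{PP}
M.~M. Peet and A.~Papachristodoulou.
\newblock A converse sum of squares Lyapunov result with a degree bound.
\newblock arXiv:1201.2619, 2012.

\bibitem[PSS18]{PSS}
B.~T. Polyak, P.~S. Shcherbakov, and G.~Smirnov.
\newblock Peak effects in stable linear difference equations.
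\newblock arXiv:1803.00808, 2018.

\bibitem[Put93]{Put}
M.~Putinar.
\newblock Positive polynomials on compact semi-algebraic sets.
\newblock {\em Indiana Univ. Math. J.}, 42, 1993.

\bibitem[SK26]{SK}
K.~Sehnalová and M.~Korda.
\newblock Bounding extreme events in dynamical systems over an infinite time horizon.
\newblock arXiv:2609.30821, 2026.

\bibitem[Yos66]{Yos}
T.~Yoshizawa.
\newblock {\em Stability Theory by Liapunov's Second Method}.
\newblock Mathematical Society of Japan, 1966.

\bibitem[ZZG26]{ZZG}
Y.~Zhao, T.~Zhao, and T.~Gan.
\newblock Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity.
\newblock arXiv:2612.03890, 2026.

\end{thebibliography}

\appendix
\section{Proofs of the auxiliary lemmas}

\subsection{Additional proofs for the relative estimate}

\begin{proof}[Proof of Lemma~\ref{lem:division}]
Malgrange's theorem~\cite[Chap. VI, \S1]{Mal} states that an ideal of $C^\infty(\Omega)$ generated by finitely many analytic functions is closed. So the ideal $I$ generated by the $f_j$ is a Fréchet space. The continuous linear surjection
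\[
C^\infty(\Omega)^N\to I,\qquad g\mapsto\sum_jg_jf_j
\]
is therefore open. In particular, the image of the open set $\{g:\max_Z\sum_j|g_j|<1\}$ is a neighborhood of $0$ in $I$. By homogeneity, there are $m\in\nn$, a compact set $Z'\subset\Omega$ and $C>0$ with the following property. If $G\in I$, $S'>0$ and $\norm G_{C^m(Z')}\leq S'$, then $G=\sum_jg_jf_j$ with $\max_Z\sum_j|g_j|\leq CS'$.

Choose $r_0\in(0,1]$ such that $B(z,r_0)\subseteq\Omega$ for all $z\in Z$. Fix a smooth function $\omega$, supported in $B(0,1/2)$ and equal to $1$ near $0$. For $z,r,S,F$ as in the statement, let $G=\omega((\cdot-z)/r)F$, extended by $0$. Multiplying the coefficients of $F$ by the same cutoff shows that $G\in I$. By the Cauchy estimates, the derivatives of order $i\leq m$ of $F$ on $B(z,r/2)$ are bounded by a constant times $r^{-i}S$. Leibniz's rule then gives $\norm G_{C^m(Z')}\leq C'r^{-m}S$, where $C'$ depends only on $D$, $m$ and $\omega$. As $G=F$ near $z$, the lemma holds with $C_0=CC'$.
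\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:remainder}]
Write $\prod_{1\leq|\alpha|\leq M}(1-\zeta^\alpha w)^{-1}=\sum_{j\geq0}h_jw^j$ for $|w|<1/\kappa$. For $|\xi|\geq1$, we have
\[
\xi^s=\chi(\xi)\sum_{j\leq s-n}h_j\xi^{s-n-j}+\chi(\xi)\sum_{j>s-n}h_j\xi^{s-n-j}.
\]
The first term is a polynomial multiple of $\chi$. So the second term is a polynomial, and it is $O(|\xi|^{n-1})$ at infinity. It is therefore the remainder. The sum of the moduli of the coefficients of a Laurent series is submultiplicative. Hence
\[
\sum_{i<n}|b_i|\leq\prod_{|\alpha|\geq1}\left(1+2^{-|\alpha|}\right)\sum_{j>s-n}|h_j|.
\]
Take $w=s/((s+1)\kappa)$, which belongs to $[1,1/\kappa)$. Then
\[
\sum_{j>s-n}|h_j|\leq w^{n-s}\prod_{1\leq|\alpha|\leq M}\left(1-\kappa^{|\alpha|}w\right)^{-1}\leq e\,\kappa^{s-n}(s+1)^d\prod_{|\alpha|\geq2}\left(1-2^{1-|\alpha|}\right)^{-1}.
\]
Here we used that each of the $d$ factors with $|\alpha|=1$ equals $s+1$, and that $\kappa^{|\alpha|}w\leq2^{1-|\alpha|}$. Both infinite products converge because $\sum_{\alpha\in\nn^d}2^{-|\alpha|}$ is finite, and they depend only on $d$.
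\end{proof}

\subsection{Details on the sum-of-squares certificate}

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
We call a vector of polynomials $a$ a \emph{representation} if $G=\sum_ja_jf_j$, and a \emph{relation} if $\sum_ja_jf_j=0$. We write $\norm\cdot_1$ for the sum of the moduli of the coordinates. Fix a representation $a$.

Let $x\in X$ and let $g$ be given by the hypothesis. The Taylor series of $g-a$ at $x$ is a relation among the $f_j$ with formal power series coefficients. The ring of formal power series at $x$ is flat over the polynomial ring. So this series is a combination of polynomial relations with formal coefficients. Taking constant terms, we find a polynomial relation $\rho$ such that $\rho(x)=g(x)-a(x)$. Then $a^x=a+\rho$ is a representation with $\norm{a^x(x)}_1\leq1/2$. Thus $\norm{a^x}_1<3/4$ on an open neighborhood of $x$.

Finitely many of these neighborhoods, attached to points $x_1,\dots,x_l$, cover $X$. Let $(\pi_i)$ be a continuous partition of unity on $X$ subordinate to them. Then $\norm{\sum_i\pi_ia^{x_i}}_1\leq3/4$ on $X$. By the Stone--Weierstrass theorem, we approximate $\pi_2,\dots,\pi_l$ uniformly on $X$ by polynomials $\tilde\pi_2,\dots,\tilde\pi_l$, and we put $\tilde\pi_1=1-\sum_{i\geq2}\tilde\pi_i$. As the $\tilde\pi_i$ sum to $1$, the vector $b=\sum_i\tilde\pi_ia^{x_i}$ is a representation. If the approximation is close enough, then $\norm b_1<1$ on $X$.
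\end{proof}

\end{document}
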